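# The Limits of Low-Rank Plus Sparse Splitting for Clustering Partially Observed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jalali, Sanghavi and Xu cluster a partially observed graph by splitting its adjacency matrix into a low-rank part and a sparse part. Their convex program recovers a planted partition when $p_0(1-2\tau)^2\gtrsim n\log^2 n/K^2$. Here $p_0$ is the observation probability, $\tau$ the noise level and $K$ the minimum cluster size. The term $n/K^2$ is usually read as the price of efficient computation. We show that the splitting formulation pays this price even with unlimited computation.

For $\tau$ bounded away from zero, once $p_0(1-2\tau)^2$ falls below a constant times $n/K^2+\log n/K$, every concave penalty on the singular values fails, with every entrywise loss. This includes exact minimization of rank plus sparsity. Above a larger constant times the same quantity, exact minimization succeeds. So the condition of Chen et al. can be improved by its logarithmic factors and no further. The obstruction consists of coherent matrices: excluding them lowers the requirement to $\log n/K$.

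## 1. Introduction

We study how much is lost when graph clustering is treated as a matrix splitting problem. A graph on $n$ nodes has hidden clusters of size at least $K$. Each pair of nodes is observed with probability $p_0$. An observed pair reports whether its nodes share a cluster, and the report is wrong with probability $\tau<1/2$. Throughout,
$$\delta=1-2\tau,\qquad \gamma=p_0\delta^2 .$$

The data are a partially observed sum of a low-rank cluster matrix and a sparse matrix of disagreements. Chen et al. (2014) therefore start from the objective "rank plus number of disagreements" and relax it to "nuclear norm plus $\ell_1$ norm". They prove exact recovery when
$$\gamma\ge C\,\frac{n\log^2 n}{K^2}.\tag{1}$$
For $K=\Theta(n)$ they show that this is optimal up to logarithms. For smaller clusters they leave open whether (1), and its tradeoff between $p_0$ and $\tau$, is tight.

Their method makes two simplifications. It first forgets everything about a cluster matrix except its rank, and it then makes the objective convex. It is natural to blame the second step for the requirement $K\gtrsim\sqrt n$, and to hope that a nonconvex penalty or an exact solver would do much better. We prove that the first step already forces the term $n/K^2$, with the same tradeoff between $p_0$ and $\tau$.

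### 1.1 Our Approach

The lower bound compares two uses of one unit of rank. Take $\tau$ bounded away from zero. Spent on the smallest cluster, the unit removes about $\delta p_0K^2$ disagreements. It can instead be spent on a thin rectangle, made of about $1/\gamma$ columns and the rows that happen to show more edges than non-edges there. This removes about $n/\delta$ disagreements. The two amounts balance at $\gamma\asymp n/K^2$.

Most of the work goes into showing that no real matrix does substantially better. We describe each competitor by a number of parameters that scales with its Hamming distance from the truth. We then bound the noise uniformly over the supports of a polynomial map. Counting these supports would lose a logarithm, so we bound their packing numbers instead.

### 1.2 Related Work

#### 1.2.1 Lower Bounds for Planted Partitions

For equal clusters, full observation and constant noise, Chen and Xu (2016) show that clusters of logarithmic size can be recovered by exhaustive search. Lower bounds at the scale $n/K^2$ must therefore restrict the method.

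The known bounds are of two kinds. Some concern a particular convex program (Vinayak et al., 2014; Chen and Xu, 2016). Others concern efficient computation, and rest on physics heuristics (Decelle et al., 2011), low-degree polynomials (Luo and Gao, 2024) or the planted clique conjecture. In particular, Chen (2015) derives a $\sqrt n$ barrier for matrix splitting from that conjecture and identifies it as computational. Our bound is unconditional and covers NP-hard programs. Table 1 gives a comparison.

| Paper | Methods covered | Result |
|---|---|---|
| Chen et al. (2014) | nuclear norm plus $\ell_1$ | success if $\gamma\gtrsim n\log^2n/K^2$ |
| Chen et al. (2014) | all, for $K=\Theta(n)$ | failure if $\gamma\lesssim 1/n$ |
| Vinayak et al. (2014); Chen and Xu (2016) | particular convex programs | failure at the scale $n/K^2$ |
| Chen (2015) | polynomial time | conditional $\sqrt n$ barrier |
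| This paper | rank plus $\ell_0$ | success if $\gamma\gtrsim n/K^2+\log n/K$ |
| This paper | every splitting program | failure if $\gamma\lesssim n/K^2+\log n/K$ |

*Table 1: Exact recovery for $\tau$ bounded away from zero.*

#### 1.2.2 Exact Splitting and Completion

Guarantees for convex splitting (Chandrasekaran et al., 2011; Candès et al., 2011) do not imply that the truth minimizes rank plus sparsity. The exact problem is that of matrix rigidity (Valiant, 1977), and Tanner et al. (2019) study its ill-posedness. Ashraphijuo et al. (2017) prove identifiability for generic matrices with generic corruptions, which excludes graphs. Without corruptions, Hariri (2026) and Yan et al. (2026) obtain the optimal sampling rate for nuclear norm completion. We know of no earlier threshold for exact splitting under the present noise.

#### 1.2.3 Minrank and Zero Patterns

The closest work in technique is the minrank bound of Golovnev et al. (2018), extended to infinite fields by Alon et al. (2020). From it we take the idea of passing to a submatrix that has sparse row and column bases, and encoding the submatrix by those bases. Golovnev et al. also note that a block matrix with a few arbitrary columns defeats a naive union bound at rank $\sqrt n$. Our competitor has a similar shape. Our packing bound adapts the Bézout argument of Heintz (1983) for counting zero patterns; see also Rónyai et al. (2001).

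## 2. Main Results

We use the model of Chen et al. (2014), with the same noise level inside and across clusters.

**Definition (Planted partition with partial observations).** The $n\ge2$ nodes form $r$ clusters of arbitrary sizes, the smallest of size $K$. Let $L^*_{ij}=1$ if $i$ and $j$ share a cluster, and $L^*_{ij}=0$ otherwise. Independently for each pair $i<j$, the entry $a_{ij}=a_{ji}$ is unobserved with probability $1-p_0$, equals $L^*_{ij}$ with probability $p_0(1-\tau)$, and equals $1-L^*_{ij}$ with probability $p_0\tau$. The diagonal entries $a_{ii}=0$ are observed.

For a real $n\times n$ matrix $L$, let $B(L)$ equal $A+\mathrm{Id}-L$ on the observed entries and zero elsewhere. Let $d(L)=\|B(L)\|_0$ be its number of nonzero entries.

### 2.1 Splitting Programs

**Definition (Splitting program).** A splitting program has the form
$$\min_{L\in\mathbb R^{n\times n}}\ \Phi_f(L)+\sum_{i,j}g\big(|B(L)_{ij}|\big),\qquad \Phi_f(L)=\sum_i f(\sigma_i(L)).\tag{2}$$
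Here $\sigma_i(L)$ are the singular values, $f,g:[0,\infty)\to[0,\infty)$ vanish at zero, and $f$ is concave.

The program of Chen et al. has $f(x)=x$ and $g(x)=\lambda x$. The class also contains the Schatten-$p$ penalties with $p<1$, the log-determinant penalty and the capped nuclear norm. It contains the combinatorial program that all of these imitate:
$$\min_L\ \operatorname{rank}(L)+\lambda\, d(L).\tag{3}$$

### 2.2 Performance Analysis

**Theorem 1.** *There is a universal constant $C$ such that the following holds. If*
$$\gamma\ \ge\ C\left(\min\{1,\tau\log n\}\,\frac n{K^2}+\frac{\log n}K\right),\tag{4}$$
*then with probability at least $1-n^{-10}$, $L^*$ is the unique optimum of (3) with $\lambda=16/(\delta p_0K^2)$. In particular, it is the unique minimizer of $d$ among real matrices of rank at most $r$.*

The next result identifies the competitors responsible for the first term of (4).

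**Definition (Stability).** A matrix is *$\kappa$-stable* if, for every $m$, deleting any $m$ rows, or any $m$ columns, lowers its rank by at most $m/\kappa$.

The matrix $L^*$ is $K$-stable, because its rank drops only when a whole cluster is deleted. Stability is a weak form of incoherence. If deleting a set of rows lowers the rank by $j$, the column space contains a $j$-dimensional subspace supported on those rows, so their leverage scores sum to at least $j$. Hence a matrix with row and column leverage scores at most $1/\kappa$ is $\kappa$-stable.

**Theorem 2.** *There is a universal constant $C$ such that, if $\gamma\ge C\log n/K$, then with probability at least $1-n^{-10}$, $L^*$ is the unique minimizer of $d$ among $K$-stable matrices.*

The proofs use no property of $L^*$ other than stability. They therefore apply to any real matrix of rank $r$ with leverage scores at most $\mu r/n$, with $K=n/(\mu r)$. The entries may be sampled symmetrically or independently, and an adversary may choose the values at the randomly located corruptions.

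In that setting Theorem 2 needs only $p_0(1-2\tau)^2\gtrsim\mu r\log n/n$, with no joint incoherence assumption. For $p_0=1$ and $\tau=1/3$, this matches the information-theoretic lower bound of Chen (2015, Theorem 3).

### 2.3 Lower Bounds

**Theorem 3.** *There is a universal constant $c>0$ such that the following holds. Suppose that*
$$\gamma\ \le\ c\left(\frac{\tau n}{K^2}+\frac{\log K}{K}\right).\tag{5}$$
*Then, with probability tending to one as $K\to\infty$, uniformly in the other parameters, there is a matrix $L\ne L^*$ such that*

1. *$B(L)$ has entries in $\{0,\pm1\}$ and $d(L)\le d(L^*)$;*
2. *$\Phi_f(L)\le\Phi_f(L^*)$ for every $f$ allowed in (2).*

*On this event, $L^*$ is not the unique optimum of any splitting program.*

**Corollary 4.** *Let $\tau\ge1/100$ and $K\to\infty$. Up to universal constant factors, the recovery threshold of the best splitting program is*
$$p_0(1-2\tau)^2\ \asymp\ \frac n{K^2}+\frac{\log n}{K},$$
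*and program (3) attains it.*

*Proof.* If $K\ge\sqrt n$, then $\log K\ge\frac12\log n$. Otherwise $n/K^2\ge\log n/K$. So the right sides of (4) and (5) both have the stated order. ∎

We comment on these results.

- *Room for improvement.* The assumption $\tau\ge1/100$ is essentially the one in the lower bound of Chen et al. Under it, changing the penalties improves (1) by a factor of order exactly $\log^2n$ when $K\le n/\log n$, and $\log n$ when $K=\Theta(n)$.
- *Tuning.* One matrix defeats all programs at once. It does not help to choose $f$, $g$ or $\lambda$ from the data, or to impose the true rank as a constraint.
- *Side constraints.* When $p_0K>\frac14\log K$, the competitor is a $0/1$ matrix, so box and integrality constraints do not help. Requiring symmetry in (2) does not help either (Section 3.2). The theorem does not cover positive semidefinite or diagonal constraints.
- *Small noise.* For arbitrary $\tau$, conditions (4) and (5) are within a factor $O(\log n)$ of each other. We do not close this gap when $\tau\to0$.

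## 3. Proofs

Set $\xi_{ij}=1$ at observed disagreements, $\xi_{ij}=-1$ at all other observed entries, and $\xi_{ij}=0$ at unobserved entries. Off the diagonal, $\mathbb E\xi_{ij}=-\delta p_0$ and $\mathbb E\xi_{ij}^2=p_0$. For a set $S$ of entries, write $\xi(S)=\sum_{e\in S}\xi_e$. Comparing entry by entry gives
$$d(L)-d(L^*)\ \ge\ -\xi\big(\operatorname{supp}(L-L^*)\big),\tag{6}$$
with equality in the graph model when $L$ is a $0/1$ matrix. The symbols $C_0,C_1,\dots$ denote universal constants.

### 3.1 Proof of Theorems 1 and 2

#### 3.1.1 Proof Outline and Preliminaries

For a competitor $L$, write $E=L-L^*$ and $k=\operatorname{rank}L-r$. Let $\beta=1/\lambda=\delta p_0K^2/16$. Theorem 1 asserts that
$$d(L)-d(L^*)+\beta k>0\quad\text{for all }L\neq L^*.\tag{7}$$
Step 1 proves (7) when $\tau\log n\ge1$. Step 2 controls stable submatrices and proves Theorem 2. Step 3 prunes an arbitrary competitor to a stable submatrix and proves (7) when $\tau\log n<1$.

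The main probabilistic input is the following lemma, proved in Appendix A.

**Lemma 5.** *Fix a map $P:\mathbb R^D\to\mathbb R^{n\times n}$ whose entries are polynomials of degree at most $\ell$, where $\ell\ge1$. Let $u\ge1$. With probability at least $1-6e^{-u}$, every set $S=\operatorname{supp}P(z)$, $z\in\mathbb R^D$, satisfies*
$$\xi(S)\le-\frac{\delta p_0}2|S|+\frac{C_0}{\delta}\big(D\log(2\ell)+u\big).$$

We write $M[R,Q]$ for the submatrix with rows $R$ and columns $Q$, and a colon for all indices. If $R$ and $Q$ index a row basis and a column basis of $M$, then $M[R,Q]$ is invertible and
$$M=M[:,Q]\;M[R,Q]^{-1}M[R,:].\tag{8}$$

**Lemma 6.** *Let $M$ be $\kappa$-stable, with at most $n$ rows and $n$ columns. There is a distribution on at most $n+1$ row bases of $M$ under which each row is chosen with probability at most $1/\kappa$. The same holds for columns.*

*Proof.* Give the rows weights $w_i\ge0$, and build a basis greedily in order of increasing weight. For $x\ge0$, the number of chosen rows of weight above $x$ equals the drop in rank when all rows of weight above $x$ are deleted. This is at most $|\{i:w_i>x\}|/\kappa$. Integrating over $x$ shows that the basis has weight at most $\sum_iw_i/\kappa$.

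The minimax theorem now gives a distribution with all marginals at most $1/\kappa$. By Carathéodory's theorem, $n+1$ bases suffice to realize these marginals. ∎

Fix such distributions for $L^*$, with $\kappa=K$. Call the bases in their supports the *reference bases*. They do not depend on the noise.

#### 3.1.2 Step 1: A Quadratic Description of Every Competitor

Assume $\tau\log n\ge1$. Let $L\ne L^*$ and $N=\|E\|_0$. Averaging over independent reference bases $R,Q$ shows that some pair satisfies
$$\|E[R,:]\|_0+\|E[:,Q]\|_0+K\|E[R,Q]\|_0\le 3N/K .$$
Let $x$ be the sum of the first two terms. Define
$$M=L-L[:,Q]\;L^*[R,Q]^{-1}L[R,:],\qquad s=\operatorname{rank}M .$$
By the Schur complement formula, the matrix
$$\begin{pmatrix}L^*[R,Q]&L[R,:]\\ L[:,Q]&L\end{pmatrix}$$
has rank $r+s$. Adding $E[R,Q]$ to its top left block gives a matrix of rank $\operatorname{rank}L=r+k$. Therefore
$$x\le 3N/K,\qquad 0\le s\le k+3N/K^2.\tag{9}$$
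Also $(x,s)\neq(0,0)$, since otherwise (8) gives $L=L^*$.

Write $M=UV^\top$ with $U,V\in\mathbb R^{n\times s}$. Then
$$E=(L^*[:,Q]+X)\,L^*[R,Q]^{-1}(L^*[R,:]+Y)+UV^\top-L^*,$$
where $X$ and $Y$ have $x$ nonzero entries in total. Once $R$, $Q$, $s$ and the positions of these entries are fixed, the right side is a quadratic map in $x+2ns$ variables. For each $(x,s)$ there are at most $(n+1)^2(2n^2)^x$ such maps.

Apply Lemma 5 to each map, with $u$ a large constant times $(x+s)\log n$, and take a union bound over all $(x,s)\ne(0,0)$. With probability at least $1-n^{-10}$, every $L\ne L^*$ satisfies
$$\xi(\operatorname{supp}E)\le-\frac{\delta p_0N}2+\frac{C_1}\delta(x\log n+ns).$$
By (9), the last term is at most
$$\frac{3C_1N}\delta\Big(\frac{\log n}K+\frac n{K^2}\Big)+\frac{C_1n}{\delta}\max\{k,0\}.$$
If $C\ge16C_1$ in (4), this is at most $\delta p_0N/4+\beta\max\{k,0\}$. Using (6) and $k\ge-3N/K^2$, we obtain
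$$d(L)-d(L^*)+\beta k\ \ge\ \frac{\delta p_0N}4+\beta\min\{k,0\}\ \ge\ \frac{\delta p_0N}{16}>0 .$$

#### 3.1.3 Step 2: Stable Submatrices

For a stable competitor, the $2ns$ variables in $U$ and $V$ can be avoided.

**Lemma 7.** *There is a universal constant $C_2$ such that, if $\kappa:=C_2\log n/\gamma\le K$, the following holds with probability at least $1-n^{-11}$. Let $L$ be any matrix, and let $I,J$ be any index sets for which $L[I,J]$ is $\kappa$-stable. Put $m=|I^c|+|J^c|$, $S=\operatorname{supp}(E)\cap(I\times J)$ and $N=|S|$. Then*
$$\xi(S)\le\frac{\delta p_0}4(\kappa m-N).$$

*Proof.* Suppose first that $m+N/\kappa<1$. Then $m=0$, and fewer than $\kappa$ rows and fewer than $\kappa$ columns meet $S$. By stability, $L$ and $L^*$ have a common row basis and a common column basis that avoid $S$. So $L=L^*$ by (8), and the claim is trivial.

Otherwise let $w=\lceil m+N/\kappa\rceil\le2(m+N/\kappa)$ and $\rho=\operatorname{rank}L[I,J]$. By Lemma 6, we can choose

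- a reference row basis $R_0$ whose rows contain at most $N/K$ entries of $S$;
- a row basis $R_1$ of $L[I,J]$ whose rows contain at most $N/\kappa$ entries of $S$.

Deleting a row, deleting a column or changing an entry alters the rank by at most one. Hence
$$\operatorname{rank}L[R_0\cap I,J]\ge r-m-N/K,\qquad \rho=\operatorname{rank}L[R_1,J]\le r+N/\kappa .$$
Take a maximal independent set of rows of $L[R_0\cap I,J]$. Extend it, using rows from $R_1$, to a row basis $R$ of $L[I,J]$. This removes at most $m+N/K$ indices from $R_0$ and adds at most $m+2N/\kappa$. So $|R\,\triangle\,R_0|\le3w$, and the rows in $R$ contain at most $2w$ entries of $S$. Choose a column basis $Q$ in the same way.

Record $I,J,R,Q$ and the positions of the at most $4w$ entries of $S$ that lie in rows $R$ or columns $Q$. For a given $w$, the number of possible records is at most
$$(2n+1)^w(n+1)^{2+6w}(n^2+1)^{4w}=n^{O(w)}.$$
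By (8),
$$\det(L[R,Q])\,E[I,J]=L[I,Q]\operatorname{adj}(L[R,Q])\,L[R,J]-\det(L[R,Q])\,L^*[I,J],$$
where an empty determinant equals one. The left side has support $S$. Given the record, the right side is a fixed polynomial map of degree at most $n+1$ in the values of $E$ at the recorded positions.

Apply Lemma 5 to each of these maps, with $u$ a large constant times $w\log n$, and take a union bound over records and $w\ge1$. With probability at least $1-n^{-11}$,
$$\xi(S)\le-\frac{\delta p_0N}2+\frac{C_3\log n}{\delta}\Big(m+\frac N\kappa\Big)$$
in all cases, with $C_3$ independent of $\kappa$. The choice $C_2=4C_3$ makes $C_3\log n/\delta=\delta p_0\kappa/4$, which gives the claim. ∎

To prove Theorem 2, take $C\ge C_2$, so that $\kappa\le K$. A $K$-stable matrix $L\neq L^*$ is then $\kappa$-stable. Lemma 7 with $m=0$, together with (6), gives $d(L)-d(L^*)\ge\delta p_0\|E\|_0/4>0$. ∎

#### 3.1.4 Step 3: Pruning

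Assume $\tau\log n<1$. For large $C$, condition (4) gives $\kappa\le K/2$. It also forces $n$ to be large, so $\delta\ge1/2$.

By the Chernoff bound, with probability at least $1-n^{-11}$ every row and column contains at most $2\tau p_0n+C_4\log n$ disagreements. We work on this event and on that of Lemma 7.

Given $L$, choose $I,J$ to minimize
$$\operatorname{rank}L[I,J]+(|I^c|+|J^c|)/\kappa .$$
Define $m,N,\rho$ as in Lemma 7 and its proof. Minimality shows that $L[I,J]$ is $\kappa$-stable, and that $\rho+m/\kappa\le r+k$.

For reference bases $R,Q$, the matrix $L^*[R,Q]$ has rank $r$. Hence
$$\rho\ge r-|R\setminus I|-|Q\setminus J|-\|E[R\cap I,Q\cap J]\|_0 .$$
Averaging over independent $R,Q$ gives $\rho\ge r-m/K-N/K^2$. It follows that
$$k\ge\frac m{2\kappa}-\frac N{K^2}.$$
Use Lemma 7 inside $I\times J$, and count all disagreements outside it. By (6),
$$d(L)-d(L^*)+\beta k\ \ge\ \frac{3\delta p_0N}{16}+m\left(\frac{\delta p_0K^2}{32\kappa}-\frac{\delta p_0\kappa}4-2\tau p_0n-C_4\log n\right).$$
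After division by $\delta p_0K^2/\kappa$, the three subtracted terms are at most $(C_2/C)^2$, $4C_2/C$ and $C_4/C$ respectively, by (4). So the bracket is positive for large $C$. The right side is then positive unless $m=N=0$, which means $L=L^*$. This proves (7) and Theorem 1. ∎

### 3.2 Proof of Theorem 3

The nonzero singular values of $L^*$ are the cluster sizes. Every allowed $f$ is nondecreasing. We use Rotfel'd's inequality (Bhatia, 1997, Section IV.2): for concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$,
$$\Phi_f(X+Y)\le\Phi_f(X)+\Phi_f(Y).\tag{10}$$
A jump of $f$ at zero is covered by applying (10) to $\min\{f(x),jx\}$ and letting $j\to\infty$.

Let $V$ be a cluster of size $K$. All limits below are as $K\to\infty$, and we take $c\le1/16$.

#### 3.2.1 Case 1: $\gamma K>\frac18\log K$

For large $K$ we have $\gamma K\ge1$. Condition (5) gives $\gamma K^2\le2c\tau n$, and hence $n\ge2K$.

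Let $\Lambda=\delta p_0K^2$, so that $\Lambda\ge K$. Erasing the cluster $V$ from $L^*$ increases $d$ by $G=-\xi(V\times V)$, and always $G\le K^2$. We have $\mathbb EG\le2\Lambda$ and $\operatorname{Var}G\le2p_0K^2$. By Chebyshev's inequality, $G\le3\Lambda$ with probability at least $1-2/K$.

Fix a set $T\subseteq V$ of size $t$, and let $s=\lfloor K^2/t\rfloor$. Then $s\ge K$, and $s\ge\frac45K^2/t$ for $K\ge5$. The sums $X_i=\xi(\{i\}\times T)$ for $i\notin V$ are independent. We will choose $t\le K$ and a level $h$ so that
$$\mathbb P(X_i\ge h)\ge\frac\tau{13},\qquad sh\ge\min\{K^2,4\Lambda\},\qquad s\le C_5\gamma K^2.\tag{11}$$
Let $\delta_0\le1/10$ be a small universal constant.

*Suppose $\delta<\delta_0$.* Take $t=\lfloor1/(100\gamma)\rfloor$ and $h=\frac12\sqrt{p_0t}$. Then $1/(200\gamma)\le t\le K$, so $s\le200\gamma K^2$ and $p_0t\ge1/(200\delta_0^2)$. The variable $X_i$ has mean $-\delta p_0t\ge-\frac1{10}\sqrt{p_0t}$ and variance $(1-\gamma)p_0t\ge0.99\,p_0t$.

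A standard normal variable exceeds $0.6/\sqrt{0.99}$ with probability above $0.27$. The Berry–Esseen theorem therefore gives $\mathbb P(X_i\ge h)\ge0.27-O(\delta_0)$. Fix $\delta_0$ so that this is at least $1/4$. Finally, $sh\ge\frac25K^2\sqrt{p_0/t}\ge4\Lambda$.

*Suppose $\delta\ge\delta_0$.* Take $t=\max\{1,\lfloor1/(5p_0)\rfloor\}\le K$ and $h=1$. Then $tp_0\ge1/10$ and $(t-1)p_0\le1/5$, so
$$\mathbb P(X_i\ge1)\ge tp_0\tau(1-p_0)^{t-1}\ge\tau/13 .$$
Also $s\le10p_0K^2\le10\gamma K^2/\delta_0^2$. If $t=1$, then $s=K^2$. Otherwise $s\ge4p_0K^2\ge4\Lambda$. This establishes (11).

The number of rows $i\notin V$ with $X_i\ge h$ is binomial, with mean at least $\tau n/26$. Since $s\le2cC_5\tau n$, this mean is at least $2s\ge2K$ when $c$ is small. So with probability $1-o(1)$ there is a set $U$ of $s$ such rows, and
$$\xi(U\times T)\ge\min\{K^2,4\Lambda\}\ge G.$$
Define
$$L=L^*-\mathbf 1_V\mathbf 1_V^\top+\mathbf 1_U\mathbf 1_T^\top .$$
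This is a $0/1$ matrix, and (6) gives $d(L)-d(L^*)=G-\xi(U\times T)\le0$. The added rectangle has a single nonzero singular value, $\sqrt{st}\le K$. By (10),
$$\Phi_f(L)\le\Phi_f(L^*)-f(K)+f(\sqrt{st})\le\Phi_f(L^*).$$

#### 3.2.2 Case 2: $\gamma K\le\frac18\log K$

Suppose first that $p_0K\le\frac14\log K$. The observed pairs inside $V$ form an Erdős–Rényi graph, which has an isolated node $i$ with probability $1-o(1)$. Multiply row $i$ and column $i$ of $L^*$ by $-1$. This changes the matrix, but changes no singular value and no observed entry.

Now suppose that $p_0K>\frac14\log K$, so that $\delta^2<1/2$. Fix $H\subset V$ with $|H|=\lfloor K^{1/3}\rfloor$. For $i\in H$, let
$$X_i=\xi(\{i\}\times(V\setminus H)),\qquad Y_i=\xi(\{i\}\times(H\setminus\{i\})).$$
We have $\mathbb EY_i^2\le p_0|H|(1+\gamma|H|)\le2p_0|H|$. So with probability at least $1-2K^{-1/3}$, every $|Y_i|$ is at most $\sqrt{p_0K}$.

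Let $F_i$ be the event $X_i\ge2\sqrt{p_0K}$. Let $\mathbb Q$ be the law of the summands of $X_i$ when $\tau$ is replaced by $1/2$. Since $p_0K\to\infty$, the central limit theorem gives $\mathbb Q(F_i)\ge1/50$ for large $K$. For one summand, the likelihood ratio $d\mathbb Q/d\mathbb P$ has second moment $1+\gamma/(1-\delta^2)\le1+2\gamma$ under $\mathbb P$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(F_i)^2\le e^{2\gamma K}\,\mathbb P(F_i)\le K^{1/4}\,\mathbb P(F_i).$$
The events $F_i$ are independent and $|H|K^{-1/4}\to\infty$. So with probability $1-o(1)$, some $F_i$ occurs.

Set row $i$ and column $i$ of $L^*$ to zero. This lowers $d$ by $2(X_i+Y_i)-1>0$, and replaces one singular value $K$ by $K-1$. Theorem 3 follows. ∎

*Symmetric competitors.* The matrices in Case 2 are symmetric. In Case 1, erasing $V$ changes the objective of (2) by $g(1)G-f(K)$. Adding the rectangle and its transpose, without erasing $V$, changes it by at most $2(f(K)-g(1)G)$. Both matrices are symmetric, and one of the two changes is nonpositive.

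## 4. Conclusion

For noise bounded away from zero, we determined the recovery threshold of low-rank plus sparse splitting up to constants, for all cluster-size profiles with $K\to\infty$ and all observation probabilities. The convex program of Chen et al. is within logarithmic factors of every program in this class, including the combinatorial one it relaxes. A larger gain requires more information about the cluster matrix than a concave spectral penalty carries, and stability is enough.

The programs in Theorems 1 and 2 are not known to be efficiently solvable, and Theorem 3 is not a lower bound for all efficient algorithms. It remains to find the leading constant in Corollary 4, and to decide whether $\min\{1,\tau\log n\}$ in (4) can be replaced by $\tau$.

## Appendix A. Technical Lemmas

We use Bézout's inequality in the following form (Heintz, 1983). Let $W\subseteq\mathbb C^D$ be an irreducible variety of dimension $j$. Let $q$ be a polynomial of degree at most $\ell$ that does not vanish identically on $W$. Then the irreducible components of $W\cap\{q=0\}$ have dimension $j-1$, and their degrees sum to at most $\ell\deg W$.

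**Lemma 8.** *Let $P=(P_e)$ be a finite family of polynomials in $D$ variables, of degree at most $\ell$, where $\ell\geq1$. Let $N>0$ and $0<\varepsilon\le1$. Suppose that the sets $S_a=\operatorname{supp}P(z_a)$, $a=1,\dots,M$, satisfy $|S_a|\le N$, and $|S_a\triangle S_b|>\varepsilon N$ for $a\ne b$. Then $M\le(4\ell/\varepsilon)^D$.*

*Proof.* We show by induction on $j$ that an irreducible variety $W$ of dimension $j$ contains at most $(4\ell/\varepsilon)^j\deg W$ of the points $z_a$. The lemma is the case $W=\mathbb C^D$.

Let $W$ contain $M'$ of the points. The claim is clear if $M'\le1$, which covers $j=0$. Otherwise let $\pi_e$ be the fraction of these points at which $P_e\neq0$. Then $\sum_e\pi_e\le N$. Averaging $|S_a\triangle S_b|$ over all ordered pairs of these points gives
$$2\sum_e\pi_e(1-\pi_e)\ge\varepsilon N(1-1/M')\ge\varepsilon N/2 .$$
Hence some $e$ has $\pi_e>0$ and $1-\pi_e\ge\varepsilon/4$. The polynomial $P_e$ does not vanish identically on $W$, but it vanishes at $\varepsilon M'/4$ or more of the points. Bézout's inequality and the induction hypothesis give $\varepsilon M'/4\le(4\ell/\varepsilon)^{j-1}\ell\deg W$. ∎

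**Lemma 9.** *Let $P$ be as in Lemma 8, and let $\eta_e$ be independent centered variables with $|\eta_e|\le2$. Let $u\ge1$, $\theta>0$ and $h=D\log(2\ell)+u$. With probability at least $1-e^{-u}$, every support $S$ of a value of $P$ satisfies*
$$\eta(S)\le\theta|S|+C_6h/\theta .$$

*Proof.* Consider the supports of size at most $N$, together with the empty set, in the metric $|S\triangle S'|^{1/2}$. By Hoeffding's inequality, $\eta(S)$ has subgaussian increments in this metric. The diameter is at most $\sqrt{2N}$. By Lemma 8, the covering number at radius $x\sqrt N$ is at most $1+(4\ell/x^2)^D$ for $0<x\le1$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process by a constant times the sum of the entropy integral and $\sqrt v$ times the diameter, with probability at least $1-2e^{-v}$. Adjusting the constant, for every $v\ge1$ we have, with probability at least $1-e^{-v}$,
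$$\max_{|S|\le N}\eta(S)\le C_7\sqrt{N\,(D\log(2\ell)+v)}.$$
Apply this with $N_j=2^jh/\theta^2$ and $v=u+j$, for all $j\ge1$. The failure probabilities sum to at most $e^{-u}$.

Given $S$, take the least $j\ge1$ with $|S|\le N_j$. Then $N_j\le2|S|+2h/\theta^2$. Since $h\ge1$ and $C_7^2j\le2^j/4+O(1)$,
$$\eta(S)\le\frac{\theta N_j}4+\frac{C_7^2(h+j)}\theta\le\frac{\theta N_j}2+O(h/\theta)\le\theta|S|+O(h/\theta).\qquad∎$$

**Proof of Lemma 5.** Replace each diagonal value $\xi_{ii}=-1$ by an independent copy of an off-diagonal variable. This can only increase $\xi(S)$. The variables on or above the diagonal are now i.i.d., and so are those below it. It suffices to prove the bound on each of these two parts with failure probability $3e^{-u}$, and then add the two bounds.

Restrict $P$ to one part. Let $\Omega$ be the set of observed entries in that part, and let $h=D\log(2\ell)+u$.

Given $\Omega$, the variables $\xi_e+\delta$ for $e\in\Omega$ are independent and centered. Apply Lemma 9 to the coordinates in $\Omega$, with $\theta=\delta/4$. With probability at least $1-e^{-u}$, all supports $S$ satisfy
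$$\xi(S)\le-\tfrac34\delta\,|S\cap\Omega|+4C_6h/\delta.\tag{12}$$

We bound $|S\cap\Omega|$ from below by the usual double sampling argument. Let $\Omega'$ be an independent copy of $\Omega$. Given $\Omega\triangle\Omega'$, each of its elements belongs to $\Omega$ or to $\Omega'$ according to an independent fair sign. Apply Lemma 9 to these signs, with $\theta=1/5$. With probability at least $1-e^{-u}$, all $S$ satisfy
$$|S\cap\Omega'|-|S\cap\Omega|\le\tfrac15\big(|S\cap\Omega'|+|S\cap\Omega|\big)+5C_6h,$$
and therefore
$$|S\cap\Omega|\ge\tfrac23|S\cap\Omega'|-5C_6h.\tag{13}$$

Suppose that $\Omega$ admits a support $S$ with $|S\cap\Omega|<\frac23(p_0|S|-1)-5C_6h$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, given such an $\Omega$, this $S$ violates (13) with probability at least $1/2$. It follows that such an $\Omega$ has probability at most $2e^{-u}$.

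Outside this event, $|S\cap\Omega|\ge\frac23p_0|S|-O(h)$ for all $S$. Substituting into (12) proves the lemma. ∎
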